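# Compressed Sensing with 1D Total Variation: The Sharp Sample Complexity of Every Gradient-Sparse Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many Gaussian measurements total variation minimization needs to recover a given signal in $\mathbb R^n$ with $s$ jumps. Genzel, März and Seidel showed that $C\Delta^{-1}s\log^2 n$ measurements suffice when the jumps are $\Delta$-separated. We replace this bound by a formula that requires no separation and is both necessary and sufficient. Uniformly over all signals with $s=o(n)$, the phase transition occurs at
$$m=(1+o(1))\Big(\mathcal H+\pi\sqrt{n\Gamma/6}\Big).$$
Here $\mathcal H$ is a sum of harmonic numbers of the segment lengths, and $\Gamma$ is a sum of their reciprocals, weighted by the jump signs. A refined formula, given by a theta-type series, has relative error $O((s/n)^{1/4}\log^2(n/s))$ beyond the usual transition window. In particular, the optimal rate for $\Delta$-separated signals is $s\log(n/s)+s/\sqrt\Delta$. The proof evaluates the conic mean width by counting crossings of a Gaussian bridge. Stable and robust recovery holds from the same threshold on.

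**MSC classes.** 60D05, 60G50, 94A12, 94A20.

## 1 Introduction

Compressed sensing reconstructs a structured signal $x^*\in\mathbb R^n$ from measurements $Ax^*\in\mathbb R^m$ with $m\ll n$. For sparse vectors and Gaussian $A$, the cost of $\ell^1$-minimization is known precisely. It depends only on $n$ and the sparsity $s$, and it is asymptotic to $2s\log(n/s)$ when $s=o(n)$.

For piecewise constant signals, the corresponding method is total variation (TV) minimization:
$$\min_{x\in\mathbb R^n}\|\nabla x\|_1\quad\text{subject to}\quad Ax=Ax^*,\tag{TV}$$
where $(\nabla x)_j=x_{j+1}-x_j$. We say that (TV) *succeeds* if $x^*$ is its unique minimizer, and that it *fails* otherwise. Signals with the same number of jumps can now have very different costs. This leads to the following question.

> *Given the positions and signs of the jumps of $x^*$, at which number of Gaussian measurements does (TV) pass from failure to success?*

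### 1.1 Prior Art

Cai and Xu [CX15] proved that recovering all signals with $s$ jumps takes $\sqrt{sn}$ measurements, up to a logarithmic factor. Genzel, März and Seidel showed that many individual signals are much cheaper. They call $x^*$ *$\Delta$-separated* if each of its $s+1$ constant segments has length at least $\Delta n/(s+1)$.

**Theorem 1.1** ([GMS20]). *If $x^*$ is $\Delta$-separated with $\Delta\ge 8s/n$, and $m\gtrsim\Delta^{-1}s\log^2n+u^2$, then (TV) succeeds with probability at least $1-e^{-u^2/2}$.*

One logarithm can already be removed by known results. The denoising analysis of Guntuboyina, Lieu, Chatterjee and Sen [GLCS20] bounds the width of the same cone and gives the rate $\Delta^{-1}s\log(en/s)$. Their bound takes jump signs into account. Like [DHL17], it involves sums of reciprocal segment lengths.

The transition is known to be described by an expected distance to a subdifferential [ALMT14, FM14, ZXCL16]. This description is implicit, since it averages the value of an $n$-dimensional quadratic program. Numerical evaluations appear in [DJM13], and explicit bounds based on counts of adjacent jumps in [DHA18, DHA19]. Exact expressions with harmonic numbers, and sharp logarithmic thresholds, are available when the signal is monotone and the decoder enforces monotonicity [ALMT14, Pne17, KS23].

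| Source | Signals | Measurements | Status |
|---|---|---|---|
| [GMS20] | $\Delta$-separated | $C\Delta^{-1}s\log^2n$ | sufficient |
| via [GLCS20] | $\Delta$-separated | $C\Delta^{-1}s\log(en/s)$ | sufficient |
| Corollary 2.4 | $\Delta$-separated | $s\log(n/s)+8s/\sqrt\Delta$ | optimal order |
| Theorem 2.3 | all with $s=o(n)$ | $\mathcal H+\pi\sqrt{n\Gamma/6}$ | sharp for each signal |

### 1.2 Contributions and Overview

1. Theorem 2.3 gives the order of the sample complexity of every nonconstant signal. If $s=o(n)$, it also gives the leading constant and the lower-order corrections.
2. Its basis is a two-sided evaluation of the conic mean width (Theorem 2.7).
3. Theorem 2.8 extends the guarantee to noise and approximate gradient-sparsity, without changing the leading constant.

All proofs are collected in Section 4.

### 1.3 Notation

The letters $c,C$ denote positive universal constants that may change between occurrences. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide such constants. We write $[L]=\{1,\dots,L\}$ and $H_L=\sum_{k\le L}1/k$. Euler's constant is $\gamma$, and $E_1(z)=\int_z^\infty e^{-t}\,dt/t$. The vector $g$ and the matrix $A\in\mathbb R^{m\times n}$ have independent standard Gaussian entries.

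## 2 Main Results

We first define the threshold and state the recovery theorem. We then describe the geometry behind it, its stable version, and its limitations.

### 2.1 The Complexity of a Gradient-Sparse Signal

Let $x^*$ have $s\ge1$ jumps with signs $\sigma_1,\dots,\sigma_s$, and constant segments of lengths $n_1,\dots,n_{s+1}$. Put $\sigma_0=\sigma_{s+1}=0$ and $d_i=|\sigma_i-\sigma_{i-1}|$. Thus $d_i=1$ on the two boundary segments, $d_i=2$ on interior local extrema, and $d_i=0$ otherwise. Let $r\le s+1$ be the number of segments with $d_i>0$.

**Definition 2.1** (Threshold). Set
$$\mathcal H=\sum_{i=1}^s\frac{H_{n_i}+H_{n_{i+1}}}2,\qquad \Gamma=\sum_{i=1}^{s+1}\frac{d_i^2}{n_i},\qquad \Phi=\mathcal H+\pi\sqrt{\frac{n\Gamma}6}.$$

Concavity of the logarithm gives $s\le\mathcal H\le s\log(en/s)$. Since $\Gamma\le4s$, we also have $\Phi\le5\sqrt{ns}$.

**Definition 2.2** (Refined threshold). For $d\in\{0,1,2\}$, $\lambda>0$ and $j\in\mathbb Z$, put $\zeta_j=4j(2j+d)/\lambda\ge0$ and
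$$\Theta_d(\lambda)=\frac\lambda8\sum_{j\ne0}\frac{e^{-\zeta_j}}{j^2}+\sum_{j:\,\zeta_j>0}E_1(\zeta_j).$$
Let $F_0=\Theta_0$, and for $d=1,2$ let
$$F_d(\lambda)=\Theta_d(\lambda)+\frac{d^2}\lambda+1-\frac d2\Big(1+\gamma+\log\frac{2d^2}\lambda\Big).$$
Finally, set
$$\Psi=\mathcal H+\inf_{\tau>0}\sum_{i=1}^{s+1}F_{d_i}(n_i/\tau^2).$$

### 2.2 The Threshold for Exact Recovery

**Theorem 2.3** (Sharp sample complexity). *There are universal constants $c_0,c,C>0$ with the following property. Let $x^*\in\mathbb R^n$ have $s\ge1$ jumps, and let $u>0$. Each assertion of success or failure below holds with probability at least $1-e^{-u^2/2}$.*

*(a) (TV) succeeds if $m>(\sqrt{\Phi+r+2}+u)^2+1$, and fails if $\sqrt m<c\sqrt\Phi-u$.*

*(b) Let $s\le c_0n$ and $\kappa=(s/n)^{1/4}\log^2(n/s)$. Then (TV)*
$$\text{succeeds if }\sqrt m>(1+C\kappa)\sqrt\Psi+1+u,\qquad\text{fails if }\sqrt m<(1-C\kappa)\sqrt\Psi-9-u.$$

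*(c) If $s\le c_0n$, then $|\Psi/\Phi-1|\le C/\sqrt{\log(n/s)}$ and $\Phi\ge c\log(n/s)$.*

*In particular, fix $\varepsilon>0$ and any sequence of signals with $s/n\to0$. The probability of success tends to $1$ if $m\ge(1+\varepsilon)\Phi$, and to $0$ if $m\le(1-\varepsilon)\Phi$.*

In the setting of Theorem 1.1, this gives the following.

**Corollary 2.4** (Separated signals). *Consider the class of $\Delta$-separated signals in $\mathbb R^n$ with $s\ge1$ jumps. Assume that it is nonempty and that $\Delta\ge(s+1)/n$.*

*(a) For each member, (TV) succeeds with probability at least $1-e^{-u^2/2}$ if*
$$m>\Big(\sqrt{s\log(n/s)+8s/\sqrt\Delta}+u\Big)^2+1.$$

*(b) If $m\gtrsim s\log(n/s)+s/\sqrt\Delta+u^2$, then with the same probability (TV) succeeds for all members simultaneously. Conversely, some member has $\Phi\gtrsim s\log(n/s)+s/\sqrt\Delta$.*

*(c) If $\Delta$ is fixed and $s/n\to0$, every member has threshold $(1+o(1))\,s\log(n/s)$.*

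Part (b) gives the uniform guarantee anticipated in [GMS20, Section 3], at the optimal order. By part (c), well-separated jumps cost asymptotically half as much as the nonzero entries of a sparse vector.

**Example 2.5.** The last two families below are discrete versions of those for which [GMS20] suspected their bound to be suboptimal.

1. *Signs.* Place two jumps at distance $\ell=o(n)$ around the midpoint. Equal signs give $\Phi\sim\log(n\ell)$. Opposite signs give $\Phi\sim\log(n\ell)+2\pi\sqrt{n/(6\ell)}$.
2. *Random jumps.* Let the jump set be a uniform $s$-subset of $[n-1]$, with $s=o(n)$ and arbitrary signs. Since $\mathbb P(n_i=k)\le s/(n-1)$, we have $\mathbb E[1/n_i]\lesssim(s/n)\log(n/s)$ and $\mathbb E(\log\frac n{sn_i})_+\lesssim1$. By Markov's inequality, $\Phi/(s\log(n/s))\to1$ in probability. The earlier rate is $s^2\log^2n$.
3. *Densifying jumps.* Suppose $2^s$ divides $n$, and put jumps at $n(1-2^{-i})$ for $i\in[s]$. For all signs, $\Gamma\asymp2^s/n$ and $\Phi\asymp s\log n+2^{s/2}$. The earlier rate is $2^s\log^2n$.

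### 2.3 The Geometry of the Phase Transition

Let $K$ be the subdifferential of $\|\nabla\cdot\|_1$ at $x^*$. The descent cone is
$$\mathcal C=\{v:\langle z,v\rangle\le0\text{ for all }z\in K\},$$
and (TV) succeeds exactly when $\mathcal C\cap\ker A=\{0\}$. For a closed subset $\mathcal T$ of the unit sphere, let $w(\mathcal T)=\mathbb E\max_{v\in\mathcal T}\langle g,v\rangle$. The conic mean width is $w=w(\mathcal C\cap\mathbb S^{n-1})$.

The link to recovery is Gordon's comparison theorem, combined with Gaussian concentration.

**Proposition 2.6** ([Gor88]; see also [Tro15]). *Each of the following holds with probability at least $1-e^{-u^2/2}$:*
$$\min_{v\in\mathcal T}\|Av\|_2\ge\sqrt{m-1}-w(\mathcal T)-u,\qquad \min_{\|v'\|_2=1}\max_{v\in\mathcal T}\langle Av,v'\rangle\ge w(\mathcal T)-\sqrt m-u.$$

Our main task is therefore to compute $w$.

**Theorem 2.7** (Conic mean width). *Every nonconstant signal satisfies $c\,\Phi\le w^2\le\Phi+r+2$. If $s\le c_0n$, then Theorem 2.3(c) holds and*
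$$(1-C\kappa)\sqrt\Psi-9\le w\le(1+C\kappa)\sqrt\Psi.$$

The proof starts from the same polar bound as [GMS20]. Their argument constructs an approximate dual vector, whereas we evaluate the optimal value.

Step 1 splits this value into one problem per segment. Each is a taut string problem, whose behavior on long intervals was studied in [LS15, Sch18]. Step 2 expresses its value through level sets and crossing numbers. Step 3 gives the explicit upper bound. In Step 4, the reflection principle turns the crossing numbers into the series $\Theta_d$. The Brownian integrals diverge at the jumps, and their discrete counterparts produce the harmonic numbers. Step 5 optimizes the scale parameter.

### 2.4 Stable and Robust Recovery

Now let $x^*$ be arbitrary. Fix a nonempty $S\subset\operatorname{supp}(\nabla x^*)$, and compute $\Phi$ and $r$ from the positions and signs of the jumps in $S$ alone.

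**Theorem 2.8.** *Let $0<\varepsilon\le1$ and $m\ge(1+\varepsilon)(\Phi+r+3)$. With probability at least $1-e^{-c\varepsilon^2m}$, the following holds for all $\eta\ge0$ and all data $y$ with $\|y-Ax^*\|_2\le\eta$. Every minimizer $\hat x$ of $\|\nabla x\|_1$ subject to $\|Ax-y\|_2\le\eta$ satisfies*
$$\|\hat x-x^*\|_2\lesssim\varepsilon^{-3/2}\frac{\sqrt n}m\|(\nabla x^*)_{S^c}\|_1+\frac\eta{\varepsilon\sqrt m}.$$

### 2.5 Limitations and Possible Refinements

When $s$ is proportional to $n$, we determine only the order of the threshold. The constants $c_0,c,C$ are not made explicit, and the measurements are Gaussian throughout.

The error estimate for $\Phi$ decays slowly, which is the reason for introducing $\Psi$. For example, if $\Delta$ is fixed and $s\le n^{1/4}$, then $\kappa\sqrt\Psi\to0$. Theorem 2.3(b) then places the transition at $\Psi+O(\sqrt\Psi)$. We do not determine the success probability inside this window.

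## 3 Conclusion and Outlook

The sample complexity of TV minimization in one dimension has two parts. Each side of a jump costs half the harmonic number of the adjacent segment length. Local extrema and boundary segments add the joint cost $\pi\sqrt{n\Gamma/6}$. The first part dominates for well-separated signals, and the second accounts for the $\sqrt{sn}$ barrier. It would be interesting to find a comparable formula for higher-order differences, where the level-set representation is unavailable.

## 4 Proofs

### 4.1 Proof of Theorem 2.7

We use Kac's formula [Kac54, Spi56]: if $X_0=0$ and the increments of $X$ are integrable and exchangeable, then
$$\mathbb E\max_{0\le k\le L}X_k=\sum_{k=1}^L\frac{\mathbb E(X_k)_+}k.\tag{1}$$

#### Step 1: Reduction to Single Segments

For $a,b\in\{0,\pm1\}$, let
$$K_L^{a,b}=\{(q_{j-1}-q_j)_{j\in[L]}:\ q_0=a,\ q_L=b,\ |q_j|\le1\}.$$
Then $K=\prod_iK_{n_i}^{\sigma_{i-1},\sigma_i}$. For $(a,b)\ne(0,0)$, negation and reversal show that $\mathbb E\operatorname{dist}^2(g,\tau K_L^{a,b})$ depends on $(a,b)$ only through $d=|a-b|$. Call this quantity $D_d(L,\tau)$. Thus
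$$J(\tau):=\mathbb E\operatorname{dist}^2(g,\tau K)=\sum_iD_{d_i}(n_i,\tau).$$
The function $J$ is convex because $K$ is convex.

Let $z^0$ equal $(\sigma_{i-1}-\sigma_i)/n_i$ on the $i$-th segment. Then $z^0\in K$, and all $z\in K$ have the same segment sums as $z^0$. Hence $\langle z,z^0\rangle=\|z^0\|_2^2=\Gamma$ on $K$. Moreover, $\mathcal C$ contains the $s$-dimensional space of segmentwise constant vectors orthogonal to $z^0$. In particular,
$$w=\mathbb E\operatorname{dist}(g,\operatorname{cone}K)\gtrsim\sqrt s.\tag{2}$$

The next lemma is essentially that of [FM14, ZXCL16]. We include its short proof.

**Lemma 4.1.** $\ \inf_{\tau>0}\sqrt{J(\tau)}-9\le w\le\inf_{\tau>0}\sqrt{J(\tau)}$.

*Proof.* The upper bound follows from (2). The projection $\Pi g$ onto $\operatorname{cone}K$ lies in $\tau(g)K$, where $\tau(g)=\langle\Pi g,z^0\rangle/\Gamma$. Put $\bar\tau=\mathbb E\tau(g)+2/\sqrt\Gamma$.

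The functions $\sqrt\Gamma\,\tau(g)$, $\operatorname{dist}(g,\operatorname{cone}K)$ and $\operatorname{dist}(g,\bar\tau K)$ are $1$-Lipschitz, so their variances are at most $1$. By Chebyshev's inequality, there is a point $g$ at which all three are within $2$ of their means. At this point, $0\le\bar\tau-\tau(g)\le4/\sqrt\Gamma$, and $\Pi g+(\bar\tau-\tau(g))z^0\in\bar\tau K$. Therefore $\operatorname{dist}(g,\bar\tau K)\le\operatorname{dist}(g,\operatorname{cone}K)+4$. It follows that $\mathbb E\operatorname{dist}(g,\bar\tau K)\le w+8$, and so $\sqrt{J(\bar\tau)}\le w+9$. ∎

In Steps 2–4 we fix one segment and write
$$h=2\tau,\quad y=d\tau,\quad\lambda=L/\tau^2,\quad S_k=g_1+\dots+g_k,$$
$$T=\frac{\pi^2\lambda}{24},\qquad R=\frac{d^2}\lambda=\frac{y^2}L,\qquad N=\begin{cases}H_L/2,&d=1,\\H_L,&d=0,2,\end{cases}\qquad\Sigma=T+R+N.$$
Summing $\Sigma$ over the segments gives
$$\bar J(\tau)=\mathcal H+\frac{\pi^2n}{24\tau^2}+\Gamma\tau^2.$$
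The minimum of $\bar J$ is $\Phi$, attained at $\tau_*=(\pi^2n/(24\Gamma))^{1/4}$.

#### Step 2: Level Sets and Crossings

This step uses three known ideas: the level-set description of TV denoising [Cha05], its dynamic program (cf. [Joh13]), and the relation between truncated variation and interval crossings [Łoc17].

Let $\tau z$ be the projection of $g$ onto $\tau K_L^{a,b}$, and put $v=g-\tau z$. For $E\subset[L]$, let $\operatorname{runs}(E)$ be its number of maximal intervals. Define
$$Q^{a,b}(t)=\max_{E\subset[L]}\Big\{\sum_{j\in E}(g_j-t)-h\operatorname{runs}(E)+\tau(1-a)\mathbf 1_{1\in E}+\tau(1+b)\mathbf 1_{L\in E}\Big\}.$$

**Lemma 4.2.** *For all $t\in\mathbb R$, we have $Q^{a,b}(t)=\sum_j(v_j-t)_+$.*

*Proof.* The support function of $K_L^{a,b}$ is $p(x)=\|\nabla x\|_1+ax_1-bx_L$. The expression in braces equals $\sum_{j\in E}(g_j-t)-\tau p(\mathbf 1_E)$. Since $p(\mathbf 1_E)\ge\langle z,\mathbf 1_E\rangle$, it is at most $\sum_{j\in E}(v_j-t)$.

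The point $z$ maximizes $\langle\cdot,v\rangle$ over $K_L^{a,b}$. Hence its parameters satisfy $q_j=\operatorname{sign}(v_{j+1}-v_j)$ wherever $v$ jumps. For $E=\{j:v_j>t\}$, this gives $p(\mathbf 1_E)=\langle z,\mathbf 1_E\rangle$, so the bound is attained. ∎

Applying the lemma to $g$ and $-g$ yields
$$D_d(L,\tau)=2\int_0^\infty\mathbb E\big[Q^{a,b}(t)+Q^{-a,-b}(t)\big]\,dt.\tag{3}$$

Write $U^\rho=Q^{a,-1}$, where $\rho=\tau(1-a)$. Let $\operatorname{clip}$ be the projection onto $[0,h]$. We claim that
$$Z_0=\rho,\quad Z_k=\operatorname{clip}(Z_{k-1}+g_k-t)\quad\Longrightarrow\quad U^\rho(t)=\sum_{k=1}^L(Z_{k-1}+g_k-t-h)_+.\tag{4}$$
To see this, let $U_k$ be the maximum restricted to $E\subset[k]$, with $U_0=0$. Let $U_k+Z_k$ be the same maximum with an extra reward $h$ if $k\in E$. The best value with $k\notin E$ is $U_{k-1}$. The best value with $k\in E$, before the reward, is $U_{k-1}+Z_{k-1}+g_k-t-h$. Comparing the two gives (4).

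Now put $X_k=S_k-tk$ and $Y_k=X_k+h-Z_k$. By (4), $Y_k$ is the projection of $Y_{k-1}$ onto $[X_k,X_k+h]$, and
$$U^\rho(t)=\sum_k(Y_k-Y_{k-1})_+=\int_{\mathbb R}\mathcal N(\ell)\,d\ell,\qquad\mathcal N(\ell)=\#\{k:Y_{k-1}<\ell\le Y_k\}.\tag{5}$$
The sequence $Y$ rises to $\ell$ or above when $X_k\ge\ell$, and it falls below $\ell$ when $X_k<\ell-h$. Thus $\mathcal N(\ell)$ counts visits of $X$ to $[\ell,\infty)$ that are separated by visits to $(-\infty,\ell-h)$. The first counted visit must be preceded by such a low visit exactly when $\ell\le Y_0=h-\rho$.

#### Step 3: An Explicit Upper Bound

For $t>0$, let $\psi(x)=(e^{2tx}-1)/(2t)-x$. This is the usual test function for regulated Brownian motion [Har85]. It is convex, with $\psi\ge0=\psi(0)$, and it satisfies
$$\mathbb E\psi(x+g_1-t)=\psi(x)+t,\qquad\psi(x)\ge\psi(\operatorname{clip}x)+(e^{2th}-1)(x-h)_+.$$
Summing along (4) gives $(e^{2th}-1)\,\mathbb EU^\rho(t)\le tL+\psi(\rho)$. Consequently,
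$$4\int_0^\infty\mathbb EU^0\,dt\le4L\int_0^\infty\frac{t\,dt}{e^{4\tau t}-1}=T,\qquad4\int_0^\infty\mathbb EU^\tau\,dt\le T+\log2.\tag{6}$$
For the second bound, substitute $x=2\tau t$ and use $e^x-1-x\le\frac x2(e^x-1)$. The additional term is then at most $\int_0^\infty dx/(e^x+1)=\log2$.

Let $M(t)$ and $M'(t)$ be the maxima of $\sum_{j\in E}(g_j-t)$ over prefixes and suffixes of $[L]$, respectively, with the empty set allowed. Let $V(t)=(S_L-tL+y)_+$. Formula (1) and direct integration give
$$2\int_0^\infty\mathbb EM\,dt=2\int_0^\infty\mathbb EM'\,dt=\sum_{k\le L}\frac{\mathbb E(S_k)_+^2}{k^2}=\frac{H_L}2,\qquad2\int_0^\infty\mathbb EV\,dt\le1+R.$$
If $a=-1$, a run containing $1$ carries no penalty. The same holds for a run containing $L$ if $b=1$. Split off these runs, and treat $E=[L]$ separately when $b>a$. This gives
$$\begin{aligned}
d=0:&\quad Q^{-1,-1}\le U^0+M,&&Q^{1,1}\le U^0+M',\\
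d=1:&\quad Q^{0,-1}=U^\tau,&&Q^{0,1}\le U^\tau+M'+V,\\
d=2:&\quad Q^{1,-1}=U^0,&&Q^{-1,1}\le U^0+M+M'+V.
\end{aligned}$$
By (3) and (6),
$$D_0\le H_L+4\int_0^\infty\mathbb EU^0\,dt,\qquad D_d\le\Sigma+\mathbf 1_{d>0}+\mathbf 1_{d=1}\log2.\tag{7}$$
Exactly two segments have $d=1$, so
$$J(\tau)\le\bar J(\tau)+r+2\qquad(\tau>0).\tag{8}$$
Taking $\tau=\tau_*$ in Lemma 4.1 proves $w^2\le\Phi+r+2$.

#### Step 4: Evaluating the Segment Energy

We first compare the two thresholds on one segment.

**Lemma 4.3.** *For all $\lambda>0$, we have $\Theta_d(\lambda)\lesssim\lambda$ and $|F_d(\lambda)-T-R|\lesssim\sqrt{T+R}$. If $\tau\ge2$, then $\sqrt{T+R}\lesssim\Sigma/\sqrt{\log\tau}$.*

*Proof.* We have $\zeta_j\le16j^2/\lambda$, and $\zeta_j\ge4j^2/\lambda$ whenever $\zeta_j>0$. The first claim follows from $E_1(z)\le1/z$. Since $T=\frac\lambda8\sum_{j\ne0}j^{-2}$,
$$|\Theta_d-T|\le\frac\lambda8\sum_{j\ne0}\min\{j^{-2},16/\lambda\}+\sum_{j\ne0}E_1(4j^2/\lambda)\lesssim\sqrt\lambda,$$
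by comparison with integrals. For $d>0$, the remaining terms of $F_d-T-R$ are $O(1+|\log\lambda|)=O(\sqrt{T+R})$.

For the last claim, note that
$$\Sigma\ge\tau^2/L+\tfrac12\log L\ge\log\tau\qquad\text{if }d>0.\tag{9}$$
The bound $\Sigma\ge\log\tau$ also holds if $d=0$ and $L\ge\tau$. In these cases, use $\sqrt{T+R}\le\sqrt\Sigma$. In the remaining case, $\sqrt{T+R}\le\tau^{-1/2}$ and $\Sigma\ge1$. ∎

The central estimate is uniform in the segment length.

**Proposition 4.4.** *There is a universal $\tau_0$ such that, for all $\tau\ge\tau_0$, $L\ge1$ and $d\in\{0,1,2\}$,*
$$|D_d(L,\tau)-N-F_d(\lambda)|\lesssim\frac{\log^2\tau}\tau\,\Sigma.$$

*Proof.* In parts (a)–(d) we assume $L\le\tau^6$.

**(a) Passing to a bridge.** Take $(a,b)=(d-1,-1)$, so that $Y_0=y$. The mean of $v$ is $\bar v=(S_L-y)/L$, and
$$\|v\|_2^2=L\bar v^2+2\int_{\mathbb R}\Big[\sum_j(v_j-t)_+-L(\bar v-t)_+\Big]dt.$$
Substitute $\xi=S_L-tL$. Then $X_k=(S_k-kS_L/L)+k\xi/L$. For fixed $\xi$, this is a Brownian bridge from $0$ to $\xi$ on $[0,L]$, sampled at the integers. Let $P_j(\ell,\xi)$ be the probability that $\mathcal N(\ell)\ge j$ for this sampled bridge. Lemma 4.2 and (5) give the exact identity
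$$D_d=1+R+\frac2L\int_{\mathbb R}\Big[\sum_{j\ge1}\int_{\mathbb R}P_j(\ell,\xi)\,d\ell-(\xi-y)_+\Big]d\xi.\tag{10}$$

**(b) Reflection.** A *zigzag* is a sequence $0=c_0,c_1,\dots,c_k,c_{k+1}=\xi$ whose increments are nonzero and alternate in sign. Let $\ell_+$ and $\ell_-$ be its total rise and total fall. A path *follows* the zigzag if, at some increasing times $t_1,\dots,t_k$, it is at least $c_i$ at each peak and at most $c_i$ at each trough.

Reflecting at the successive hitting times shows that the continuous bridge follows the zigzag with probability
$$\frac{e^{-(\ell_++\ell_-)^2/(2L)}}{e^{-\xi^2/(2L)}}=e^{-\zeta},\qquad\zeta=\frac{2\ell_+\ell_-}L.\tag{11}$$

By Step 2, up to null sets, $\mathcal N(\ell)\ge j$ means that the sampled bridge follows a zigzag with $k\le2j$ turning points, alternating between $\ell$ and $\ell-h$. With $\alpha=|\ell-y|$ and $\alpha'=|\xi-\ell|$, there are four families.

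| Family | Region | $\ell_+$ | $\ell_-$ |
|---|---|---|---|
| $\mathrm I_j$ | $\ell>y,\ \xi<\ell$ | $(j-1)h+y+\alpha$ | $(j-1)h+\alpha'$ |
| $\mathrm{II}_j$ | $\ell>y,\ \xi>\ell$ | $(j-1)h+y+\alpha+\alpha'$ | $(j-1)h$ |
| $\mathrm{III}_j$ | $\ell<y,\ \xi>\ell$ | $jh+\alpha'$ | $jh-y+\alpha$ |
| $\mathrm{IV}_j$ | $\ell<y,\ \xi<\ell$ | $jh$ | $jh-y+\alpha+\alpha'$ |

In $\mathrm{II}_1$ the probability is $1$, so this term cancels $(\xi-y)_+$ in (10). Call $\mathrm I_1$ *singular*, and likewise $\mathrm{III}_1$ if $d=2$. Call all other terms *regular*.

Integrating over $\alpha,\alpha'>0$, we have
$$\frac2L\iint e^{-2(p+\alpha)(q+\alpha')/L}=E_1(2pq/L),\qquad\frac2L\iint e^{-2p(q+\alpha+\alpha')/L}=\frac L{2p^2}e^{-2pq/L}.$$
Also, $\zeta_j=2jh(jh+y)/L$. If each probability is replaced by (11), the regular terms of the four families therefore contribute
$$E_1(\zeta_{j-1}),\qquad\frac{\lambda e^{-\zeta_{j-1}}}{8(j-1)^2},\qquad E_1(\zeta_{-j}),\qquad\frac{\lambda e^{-\zeta_{-j}}}{8j^2},$$
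respectively. Their sum is exactly $\Theta_d(\lambda)$.

**(c) The sampling error.** Consider a zigzag with $k\ge1$ and
$$k(\ell_++\ell_-+k\tau)\le8(\tau+\ell_+\ell_-/\tau).\tag{12}$$
Let $P$ be the probability that the sampled bridge follows it, and put $\beta=\log\tau$. We claim that
$$0\le e^{-\zeta}-P\lesssim\frac\beta\tau\Big(1+\frac1\lambda\Big)e^{-\zeta/4}.\tag{13}$$

The first inequality is immediate. For the second, raise each peak and lower each trough by $\beta$. Both $\ell_+$ and $\ell_-$ grow by $k\beta$. By (12), $\zeta$ grows by
$$\Xi=\frac{2k\beta(\ell_++\ell_-+k\beta)}L\lesssim\frac\beta\tau\Big(\frac1\lambda+\zeta\Big).$$
It thus suffices to prove
$$e^{-\zeta}-P\le\Xi e^{-\zeta}+\tau^{-1}e^{-\zeta/2}.$$
This is trivial if $\Xi\ge1$ or $e^{-\zeta/2}\le1/\tau$. Otherwise $|\xi|\le\ell_++\ell_-\le L$. The bridge then oscillates by at most $\beta$ on every interval $[i,i+1]$, except with probability $CLe^{-c\beta^2}\le\tau^{-2}$. On this event, if it follows the widened zigzag, rounding the times down shows that its samples follow the original one. Hence $P\ge e^{-\zeta-\Xi}-\tau^{-2}$, which proves the claim.

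Every regular term satisfies (12). Indeed, $\min(\ell_+,\ell_-)\ge j\tau\ge k\tau/2$, except in $\mathrm{IV}_1$ with $d=2$. In that case $k=2$ and $\ell_+=2\tau$, and (12) holds with equality.

Replacing $e^{-\zeta}$ by $e^{-\zeta/4}$ in part (b) gives the sum $4\Theta_d(4\lambda)\lesssim\lambda$. By (13), the regular terms of (10) thus add up to
$$\Theta_d(\lambda)+O\big(\beta(1+\lambda)/\tau\big).\tag{14}$$

**(d) The singular terms.** For $p,q>0$, let $f(p,q)$ be the probability that the sampled bridge with endpoint $\xi=p-q$ has maximum at least $p$. The reversal $X_k\mapsto X_{L-k}-\xi$ shows that $f$ is symmetric. Let $\mu$ be the measure on $(0,\infty)^2$ with density $2f/L$. By symmetry and (1), its total mass is
$$\frac4L\int_{-\infty}^0\mathbb E\max_kX_k\,d\xi=\sum_{k<L}\frac2{k^2}\,\mathbb E\Big(S_k-\frac kLS_L\Big)_+^2=\sum_{k<L}\frac{1-k/L}k=H_L-1.$$
The term $\mathrm I_1$ contributes $I=\mu((y,\infty)\times(0,\infty))$. If $d=0$, then $I=H_L-1$, and the proposition follows from (10) and (14).

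Let $d>0$. If $d=2$, replacing $X$ by $-X$ shows that $\mathrm{III}_1$ contributes $\mu((0,\infty)\times(y,\infty))=I$. For both $d=1$ and $d=2$, the singular terms therefore total $dI$. Inclusion–exclusion gives
$$2I=H_L-1+\mu((y,\infty)^2)-\mu((0,y)^2).$$
On both squares, (12) holds with $k=1$. With $f$ replaced by $e^{-2pq/L}$, their masses would be
$$E_1(2R)\qquad\text{and}\qquad\int_0^{2R}\frac{1-e^{-t}}t\,dt=E_1(2R)+\gamma+\log(2R).$$
The corresponding integrals of $e^{-\zeta/4}$ are $O(\lambda)$ and $O(\log\tau)$, the latter because $R\le4\tau^2$. Hence (13) yields
$$2I=H_L-1-\gamma-\log(2R)+O\Big(\frac\beta\tau\Big(1+\frac1\lambda\Big)(\lambda+\log\tau)\Big).$$
The error is $O(\beta^2\Sigma/\tau)$. Inserting this and (14) into (10) proves the proposition for $L\le\tau^6$.

**(e) Long segments.** Let $L>\tau^6$. By Lemma 4.3, both $\Sigma$ and $N+F_d$ equal $T(1+O(1/\tau))$. The required upper bound follows from (7).

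For the lower bound, note that $Q^{a,b}\ge U^0$ for all $a,b$. Moreover, $U^0$ is superadditive under concatenation of segments. With $L_0=\lceil\tau^4\rceil$, formulas (3) and (7) give
$$D_d(L,\tau)\ge\lfloor L/L_0\rfloor\big(D_0(L_0,\tau)-H_{L_0}\big).$$
By the case already proved and Lemma 4.3, the right-hand side is $T(1+O(\log^2\tau/\tau))$. ∎

#### Step 5: Optimizing the Scale

Let $\tilde J(\tau)=\mathcal H+\sum_iF_{d_i}(n_i/\tau^2)$, so that $\Psi=\inf\tilde J$. Put $\tau_1=(n/s)^{1/4}/10$. Since $\Gamma\le4s$, we have $\tau_1<\tau_*$. For $s\le c_0n$ with $c_0$ small, Lemma 4.3 and Proposition 4.4 give
$$\tilde J(\tau)=\big(1+O(\log^{-1/2}(n/s))\big)\bar J(\tau),\qquad J(\tau)=(1+O(\kappa))\tilde J(\tau)\qquad(\tau\ge\tau_1).\tag{15}$$
In particular, both $J/\bar J$ and $\tilde J/\bar J$ lie in $[1/2,2]$ on this range.

Smaller values of $\tau$ affect neither infimum. First,
$$J(\tau_1)\ge20\sqrt{ns}>2\Phi\ge J(\tau_*),$$
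so convexity gives $J(\tau)>J(\tau_*)$ for $\tau\le\tau_1$. Second, Lemma 4.3 implies $F_d\ge T/2-C$. For $\tau\le\tau_1$ and small $c_0$, this gives
$$\tilde J(\tau)\ge20\sqrt{ns}-Cs>2\Phi\ge\tilde J(\tau_*).$$

Taking infima in (15), we obtain
$$\inf J=(1+O(\kappa))\Psi,\qquad\Psi=\big(1+O(\log^{-1/2}(n/s))\big)\Phi.$$
Lemma 4.1 now gives the stated bounds on $w$ in terms of $\Psi$. Applying (9) to a boundary segment gives $\Phi\ge\log\tau_*\gtrsim\log(n/s)$.

These estimates also imply $w^2\gtrsim\Phi$ once $c_0$ is small enough. If $s>c_0n$, the same inequality follows from (2) and $\Phi\le5\sqrt{ns}$. ∎

### 4.2 Proofs of Theorem 2.3 and Corollary 2.4

Apply Proposition 2.6 to $\mathcal T=\mathcal C\cap\mathbb S^{n-1}$. If $m>(w+u)^2+1$, its first inequality gives success.

If $\sqrt m<w-u$, its second inequality shows that the cone $A\mathcal C$ lies in no half-space. Hence $A\mathcal C=\mathbb R^m$, and some $v\in\mathcal C$ has $Av=Az^0$. Since $-z^0\in\mathcal C$ and $z^0\notin\mathcal C$, the vector $v-z^0$ is a nonzero element of $\mathcal C\cap\ker A$. Thus (TV) fails. Theorem 2.3 now follows from Theorem 2.7. ∎

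For the corollary, separation gives
$$n\Gamma\le\frac{(4s-2)(s+1)}\Delta\le\frac{9s^2}{2\Delta}.$$
Since $\Delta\le1$,
$$\Phi+r+2\le s\log(n/s)+2s+3+\frac{\pi\sqrt3}2\frac s{\sqrt\Delta}\le s\log(n/s)+\frac{8s}{\sqrt\Delta}.$$
This proves (a). Together with $\mathcal H\ge s\log(\Delta n/(s+1))$, it also proves (c).

Success depends only on the sign pattern of $\nabla x^*$, and there are at most $(2en/s)^s$ patterns. Replacing $u^2$ by $u^2+2s\log(2en/s)$ in (a) and taking a union bound gives the first part of (b).

For the converse, take alternating signs and
$$n_1=\dots=n_s=\lceil\Delta n/(s+1)\rceil\le2\Delta n/(s+1).$$
The last segment is at least as long, because the class is nonempty. This signal has $n\Gamma\ge s^2/(2\Delta)$ and $\mathcal H\ge s\log(n/s)-s\log(2/\Delta)$. Since $\log(2/\Delta)\lesssim\Delta^{-1/2}$, the claim follows. ∎

### 4.3 Proof of Theorem 2.8

Let $K$, $J$ and $\tau_*$ refer to the jumps in $S$, and let $p(v)=\max_{z\in K}\langle z,v\rangle$. Put $m'=m-1$ and
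$$\tau=\min\Big\{\tau_*,\sqrt{2n/(\varepsilon m')}\Big\},\qquad\theta=\varepsilon\sqrt{m'}/24.$$
The hypothesis gives $\Phi+r+2\le(1-\varepsilon/2)m'$. By (8),
$$J(\tau)\le\Phi+r+2+\pi^2\varepsilon m'/48\le(1-\varepsilon/4)m',$$
so $\sqrt{J(\tau)}\le\sqrt{m'}-3\theta$.

Let $\mathcal T=\{v\in\mathbb S^{n-1}:\tau p(v)\le\theta\}$. Every unit vector satisfies $\langle g,v\rangle\le\operatorname{dist}(g,\tau K)+\tau p(v)$, and therefore $w(\mathcal T)\le\sqrt{m'}-2\theta$. By Proposition 2.6, with probability at least $1-e^{-\theta^2/2}$, we have $\|Av\|_2\ge\theta$ on $\mathcal T$.

Suppose $v=\hat x-x^*\ne0$. Feasibility gives $\|Av\|_2\le2\eta$. Optimality gives
$$0\ge\|\nabla\hat x\|_1-\|\nabla x^*\|_1\ge p(v)-2\|(\nabla x^*)_{S^c}\|_1.$$
If $v/\|v\|_2\in\mathcal T$, then $\|v\|_2\le2\eta/\theta$. Otherwise $\|v\|_2\le2\tau\|(\nabla x^*)_{S^c}\|_1/\theta$. Inserting the values of $\tau$ and $\theta$ completes the proof. ∎
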